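# SGD with Exponential Moving Average across the Stability Threshold: Two-Sided Risk Bounds in Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Gu (2025) bounded the excess risk of SGD with exponential moving average (EMA) in high-dimensional linear regression. Their upper and lower bounds disagree on the effect of the initialization, and their upper bound stops short of the stability threshold. In this paper, we bound the risk from both sides by one spectral formula. The formula holds for every spectrum, initialization and batch size, and for learning rates below, at and above the exact threshold of the data distribution. The two bounds differ only in constant factors and in constants inside decaying exponentials, all of which depend only on the ratio of the two fourth moment parameters. We show that the loss in the exponents is unavoidable in general, and we remove it in several regimes. The main tool is a pointwise estimate for operator renewal sequences that requires no regularity of the spectrum.

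## 1 Introduction

Keeping an EMA of the weights is a standard way to suppress gradient noise, notably in diffusion models (Karras et al., 2024). Following Zou et al. (2021), Li and Gu (2025) gave a dimension-free analysis of this method in linear regression. Two questions remain open. First, the variance caused by the initial error is nondecreasing in the number of iterations $N$ in their upper bound, but vanishes as $N\to\infty$ in their lower bound. They conjectured that the gap can be closed. Second, their upper bound needs the learning rate $\delta$ to satisfy a trace condition. It does not describe larger learning rates, where the noise that EMA should remove is strongest.

The closest later work is Zhao et al. (2026), who closed the analogous gap for tail averaging under a *feedback condition*. This condition ensures that noise generated by earlier noise changes the risk by at most a constant factor. They verify it for general spectra when $\delta$ is of order $N^{-1/2}$, and for polynomial spectra when $\delta$ is a small constant. Near the stability threshold, however, repeated feedback dominates the risk.

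In this paper, we sum the feedback to all orders. Our contributions are the following (see also Table 1).

- We prove upper and lower bounds given by the same formula (Theorems 4.1 and 4.2), with no trace or feedback condition. The formula uses one additional scalar of the feature distribution: the threshold $\delta_c$ when $\delta\le\delta_c$, and the growth factor $\rho$ when $\delta>\delta_c$. The constants do not deteriorate at the threshold.
- We obtain bounds that match up to constant factors alone when label noise dominates, for long runs above the threshold, for power laws, and for long averaging windows. We also prove that no formula in our parameters can do so on every instance.
- We estimate the renewal sequence of the gradient noise covariance at every time and for every spectrum (Lemma B.2). This estimate does not involve the averaging scheme.

*Table 1: Two-sided risk bounds. The condition $\rho\le2$ only excludes learning rates at which the mean squared error asymptotically more than doubles per step.*

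| Result | Averaging | Learning rate | Gap between the bounds |
|---|---|---|---|
| Li and Gu (2025) | EMA | $\delta<1/(\psi\operatorname{tr}H)$ | Different initialization terms |
| Zhao et al. (2026) | Tail | $\delta\le1/(2\lambda_1)$, feedback condition | Constant factors |
| Theorems 4.1 and 4.2 | EMA | All $\delta\le\delta_c$, and $\delta>\delta_c$ with $\rho\le2$ | Constant factors and constants in exponents |
| Corollary 6.1 (power laws) | EMA | All $\delta\le\min\{\delta_c,1/\lambda_1\}$ | Constant factors |

**Notations.** We write $\|v\|_H^2=v^\top Hv$, $\langle Y,Y'\rangle=\operatorname{tr}(YY')$, and $*$ for convolution of sequences. The positive constants $c,C$, and those hidden in $\lesssim,\gtrsim,\asymp$, depend only on the ratio $\psi/\beta$ of Section 3.2 unless stated otherwise. For matrices, these relations refer to the PSD order. Sums over $i$ start at $1$ unless indicated. We set $1/0=\inf\emptyset=\infty$ and $0^0=1$.

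## 2 Related Work

**Averaged SGD in linear regression.** The operator analysis of averaged SGD was developed by Défossez and Bach (2015), Jain et al. (2018) and Zou et al. (2021), and simplified by Meterez et al. (2025). Our starting identity (C.1) is the decomposition of Li and Gu (2025). Zhao et al. (2026) showed for tail averaging that initial error in fast directions leaks into slow directions and persists there. The second term of our formula expresses the same mechanism.

**Stability and renewal equations.** Exact mean-square thresholds were studied by Feuer and Weinstein (1985), Défossez and Bach (2015), Mulayoff and Michaeli (2024) and Wang et al. (2026). Renewal equations for the risk appear in Varre et al. (2021), Paquette et al. (2022) and Velikanov et al. (2023). They lead to scaling laws for power-law spectra (Li et al., 2025; Wang et al., 2026). Neither the threshold nor the renewal viewpoint is new here. Our contribution is an estimate that is uniform in the spectrum, the horizon and the distance to the threshold.

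**Renewal theory.** We borrow several classical ideas: comparing a renewal function with a truncated mean (Erickson, 1973), the principle of one big jump (Chover et al., 1973; Alexander and Berger, 2016), operator renewal sequences (Sarig, 2002), and positive eigenvectors of cone-preserving maps (Krein and Rutman, 1948). Pointwise estimates for scalar completely monotone kernels are known under scaling conditions (Kim et al., 2014). A general spectrum need not satisfy those conditions, so we prove what we need directly.

## 3 Preliminaries

### 3.1 Linear Regression and SGD with EMA

The feature $x$ lies in a separable Hilbert space, and the risk is $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$. Let $w_*$ be its minimizer and $\xi=y-\langle w_*,x\rangle$, so that $\mathbb E[\xi x]=0$. With $B\ge1$ fresh independent samples per step, the iterates and their EMA are

$$w_t=w_{t-1}+\frac\delta B\sum_{j=1}^B(y_{t,j}-\langle w_{t-1},x_{t,j}\rangle)x_{t,j},\qquad \bar w_t=\alpha\bar w_{t-1}+(1-\alpha)w_{t-1},$$

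where $\bar w_0=w_0$ and $\alpha\in(0,1)$. We put $\gamma=1-\alpha$ and $\eta_t=w_t-w_*$.

### 3.2 Assumptions

We work in the framework of Zou et al. (2021) and Li and Gu (2025).

**Assumption 3.1 (Second moment).** $H=\mathbb E[xx^\top]=\operatorname{diag}(\lambda_1,\lambda_2,\dots)$, with $\lambda_1\ge\lambda_2\ge\dots>0$ and $\operatorname{tr}H<\infty$.

**Assumption 3.2 (Fourth moment, upper bound).** For every PSD $Y$, we have $\mathcal MY:=\mathbb E[xx^\top Yxx^\top]\preceq\psi\operatorname{tr}(HY)H$.

**Assumption 3.3 (Fourth moment, lower bound).** For some $\beta>0$ and every PSD $Y$, we have $\mathcal MY-HYH\succeq\beta\operatorname{tr}(HY)H$.

**Assumption 3.4 (Weak noise condition).** $\Sigma:=\mathbb E[\xi^2xx^\top]\preceq\sigma^2H$.

**Assumption 3.5 (Strong noise condition).** $\mathbb E[\xi\mid x]=0$ and $\Sigma=\sigma^2H$.

Centered Gaussian features satisfy these conditions with $\psi=3$ and $\beta=1$. Of the initialization we only require $\|\eta_0\|_H<\infty$. The variable $\langle\eta_0,x\rangle$ and the moment bounds extend to such vectors by continuity.

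### 3.3 The Stability Threshold

Let $v_t=\mathbb E\|\eta_t\|_H^2$ for the run that starts at $w_*$ and has independent centered label noise of variance one. Define

$$\delta_c=\sup\{\delta:\sup_tv_t<\infty\},\qquad \rho=\limsup_{t\to\infty}v_t^{1/t}.$$

Lemma A.1 shows that $0<\delta_c<2/\lambda_1$, that $\rho=1$ for $\delta\le\delta_c$ and $\rho>1$ otherwise, and that $\rho>(1-\delta\lambda_i)^2$ for all $i$. For $r\ge1$ with $r>(1-\delta\lambda_1)^2$, let

$$S(\delta,r)=\frac\psi B\sum_i\frac{\delta^2\lambda_i^2}{r-(1-\delta\lambda_i)^2}.$$

We measure the distance to the threshold by $g=S(\delta_c,1)-S(\delta,1)$ if $\delta\le\delta_c$, and set $g=0$ otherwise. If $\delta\le\delta_c\le1/\lambda_1$, then $g\asymp1-\delta/\delta_c$.

## 4 Main Results

Put $a_i=\delta\lambda_i$. The excess risk is exactly

$$\mathbb EL(\bar w_N)-L(w_*)=\tfrac12(\mathrm{EffectiveBias}+\mathrm{EffectiveVar}),$$

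where $\mathrm{EffectiveVar}=\mathbb E\|\bar w_N-\mathbb E\bar w_N\|_H^2$ and, as in Li and Gu (2025),

$$\mathrm{EffectiveBias}=\|\mathbb E\bar w_N-w_*\|_H^2=\sum_i\lambda_i\eta_{0,i}^2\Big(\alpha^N+\gamma\sum_{t=0}^{N-1}\alpha^{N-1-t}(1-a_i)^t\Big)^2.$$

It remains to determine the effective variance. Define

$$\mu_i=1-\frac{(1-a_i)^2}{\rho},\qquad s_i=\min\Big\{\mu_i,\,1-\frac{\alpha^2}\rho\Big\},\qquad \nu_i=\frac{\psi a_i^2}{B\rho}.$$

Our formula has three ingredients.

*The noise input.* With $\mu_0=1-1/\rho$, $f_0=\sigma^2$ and $f_i=\psi\lambda_i\eta_{0,i}^2$, let

$$F=\sum_{i\ge0}f_i\min\{N,1/\mu_i\}.$$

We assume $F>0$, since the excess risk is zero otherwise.

*The EMA filter.* With $n_i=\min\{N,1/s_i\}$ and $m_i=\min\{a_i,\gamma,n_i\gamma a_i\}^2$, let $V=\sum_im_in_i$.

*The stability margin.* For $z>0$, let

$$G(z)=g+\sum_{\mu_i<z}\frac{\nu_i}{\mu_i},\qquad D(z)=\sum_{\mu_i\ge z}\frac{\nu_i}{\mu_i^2},\qquad \Gamma(z)=G(z)+zD(z),$$

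and put $\Gamma_N=\Gamma(1/N)$ and $\omega_N=\inf\{z\ge1/N:\ zD(z)\ge G(z)\}$.

For $\theta>0$, the formula is

$$\Phi(\theta)=\frac{\rho^NFV}{B\,\Gamma_N}\left[\frac{\sum_{i\ge0}f_ie^{-\theta\mu_iN}}{F}+\frac{\sum_im_ie^{-\theta s_iN}}{V}+\frac{\sum_i\nu_ie^{-\theta\mu_iN}}{\Gamma_N}+\frac{e^{-\theta\omega_NN}}{N}\right].\tag{4.1}$$

### 4.1 Upper and Lower Bounds of Excess Risk

**Theorem 4.1 (Upper bound).** Suppose that Assumptions 3.1–3.4 hold, $N\ge2$ and $\rho\le2$. Then

$$\mathrm{EffectiveVar}\le C\,\Phi(c).$$

Without Assumption 3.3, the same statement holds with absolute constants if $(\delta_c,\rho)$ is replaced throughout by $(\bar\delta,\bar\rho)$. Here $S(\bar\delta,1)=1$, and $\bar\rho$ equals $1$ for $\delta\le\bar\delta$ and solves $S(\delta,\bar\rho)=1$ for $\delta>\bar\delta$.

**Theorem 4.2 (Lower bound).** Suppose that Assumptions 3.1–3.3 and 3.5 hold, $N\ge2$, $\rho\le2$ and $\alpha\ge1/2$. If $\delta\lambda_1>1$, suppose also that $N$ is even. Then

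$$\mathrm{EffectiveVar}\ge c\,\Phi(C).$$

The proofs are in Appendices B.1 and B.2. The lower bound holds for each distribution that satisfies the assumptions. The parity condition prevents cancellations between the EMA and directions that change sign at every step.

### 4.2 Discussion of Variance Error

**The four terms.** Feedback amplifies the noise by $1/\Gamma_N$. The margin $\Gamma_N$ is larger than $g$, because some of the feedback has not yet arrived after $N$ steps. In particular, it is positive at the threshold. The four terms in (4.1) are four ways in which noise reaches time $N$:

1. It is produced late, by the labels or by the remaining initial error.
2. It is produced early and stored in the EMA or in a slow direction.
3. It is stored in a slow direction and then generates new noise.
4. It circulates among fast directions, which together decay at rate $\omega_N$.

**Matching up to constant factors.** We have $e^{-\theta x}+xe^{-\theta x}\le C_\theta\min\{1,1/x\}$, so each term in the bracket is at most $C_\theta/N$. Hence

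$$\Phi(\theta)\le C_\theta\frac{\rho^NFV}{BN\Gamma_N}.\tag{4.2}$$

**Corollary 4.3.** Under the conditions of Theorem 4.2:

(a) If $\delta\le\delta_c$ and $N\sigma^2\ge F/2$, then $\mathrm{EffectiveVar}\asymp\sigma^2V/(B\Gamma_N)$.

(b) If $\delta\ge\delta_c$ and $N\inf_{i\ge1}\mu_i\ge1$, then $\mathrm{EffectiveVar}\asymp\rho^NFV/\big(B\sum_i\nu_i\mu_i^{-2}\big)$.

*Proof.* In (a), the first term of the bracket is at least $\sigma^2/F\ge1/(2N)$. In (b), $G(1/N)=0$, so $\omega_N=1/N$ and $N\Gamma_N=\sum_i\nu_i\mu_i^{-2}$. In both cases the lower bound matches (4.2). ∎

For a fixed problem with $\sigma>0$ and $\delta\le\delta_c$, the condition $N\sigma^2\ge F/2$ holds for all large $N$.

### 4.3 Decay Rate of Variance Error

In general, some loss in the exponents is necessary.

**Proposition 4.4.** There are two noiseless problems with the same $H,\eta_0,\psi,\beta,\delta_c$ such that, for $B=1$, $\delta=\delta_c/2$ and $\alpha=1/2$, the ratio of their excess risks grows exponentially in $N$.

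Zhao et al. (2026, Proposition 4.7) gave a one-dimensional separation of this kind for tail averaging. Ours persists when the threshold is also known. On the other hand, the exponents can be identified exactly if the averaging window is long enough.

**Theorem 4.5 (Exact exponents).** Suppose that Assumptions 3.1–3.3 and 3.5 hold, $\delta\le\min\{\delta_c,1/\lambda_1\}$ and $1/N\le\gamma\le1/2$. Put $\bar a_i=\min\{a_i,\gamma\}$ and $y_i(t)=\min\{t+1,1/|a_i-\gamma|\}$. There is $c_0>0$, depending only on $\psi/\beta$, such that if

$$\Delta:=\frac{\psi N}B\sum_i\bar a_i^2\le c_0\Gamma_N,$$

then

$$\mathrm{EffectiveVar}\asymp\frac1{B\Gamma_N}\sum_{t=0}^{N-2}\widetilde W_t\Big(\sigma^2+\psi\|(I-\delta H)^{N-2-t}\eta_0\|_H^2\Big),$$

where $\widetilde W_t=\sum_i\bar a_i^2(1-\bar a_i)^{2t}(1+\gamma y_i(t))^2$.

The proofs are in Appendices B.3 and B.4.

## 5 Comparing with Existing Bounds

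**Comparison with Li and Gu (2025).** Their Theorem 4.1 assumes $B=1$, $N\gamma\ge1$ and $\psi\delta\operatorname{tr}H<1$. In this range $\bar\rho=1$, $m_i\asymp\min\{a_i,\gamma\}^2$, and

$$V\asymp\sum_i\min\{\gamma,a_i,Na_i^2\},\qquad F-N\sigma^2\asymp\frac\psi\delta\sum_i\eta_{0,i}^2\min\{1,Na_i\}.$$

Up to an absolute constant, their bound on the effective variance is therefore

$$\frac{\sigma^2V+(F-N\sigma^2)\sum_im_i}{1-\psi\delta\operatorname{tr}H}.$$

This follows from the second part of Theorem 4.1 and (4.2), since $V\le N\sum_im_i$ and $\Gamma_N\ge1-S(\delta,1)\ge1-\psi\delta\operatorname{tr}H$. The improvement is unbounded: for $\sigma=0$ and fixed $\alpha,\delta$, their bound is nondecreasing in $N$, while ours tends to zero. Their lower bound corresponds to the summands with $i=0$ or $a_i<1/N$ in our first term, without the factor $1/\Gamma_N$.

**Comparison with Zhao et al. (2026).** Their result compares the variance with its value in the absence of feedback. In the setting of Corollary 4.3(a), that value is of order $\sigma^2V/B$. It is too small by the factor $1/\Gamma_N$, which is unbounded near $\delta_c$. Their step size rule for general spectra requires $\psi N\sum_ia_i^2\lesssim1$. Theorems 4.1 and 4.2 need no such rule, and the condition of Theorem 4.5 involves the $a_i$ only after clipping at $\gamma$.

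## 6 Application to Power-Law Spectra

**Corollary 6.1.** Let $\lambda_i=i^{-\mathsf a}$ and $\lambda_i\eta_{0,i}^2=i^{-\mathsf b}$, with $\mathsf a,\mathsf b>1$. Suppose that Assumptions 3.1–3.3 and 3.5 hold, $\delta\le\min\{\delta_c,1\}$ and $1/N\le\gamma\le\min\{\delta,1/2\}$. Put

$$\tau_1=1-1/\mathsf a,\qquad\tau_2=(\mathsf b-1)/\mathsf a,\qquad P=\psi\delta(N\delta)^{-\tau_1}.$$

Then, with constants that also depend on $\mathsf a$ and $\mathsf b$,

$$\mathrm{EffectiveVar}\asymp\frac{\delta^{1/\mathsf a}\gamma^{\tau_1}}{Bg+P}\left[\sigma^2+\frac{\psi}{(N\delta)^{\tau_2}}+\frac{\psi\,\iota}{N\delta}\Big(\frac1{(N\gamma)^{\tau_1}}+\frac P{Bg+P}\Big)\right],$$

where $\iota=\log(eN\delta)$ if $\tau_2=1$, and $\iota=1$ otherwise.

The proof is in Appendix B.5. The corollary identifies the critical window $g\lesssim P/B$, inside which the variance has the same order as at the threshold. For fixed $\alpha$, $\delta<\delta_c$ and $\tau_2<1$, the contribution of the initialization decays like $N^{-\tau_2}$. The term growing like $N^{1-\tau_2}$ in Corollary 6.2 of Li and Gu (2025) thus describes only their upper bound.

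## 7 Overview of Proof Techniques

The effective variance is comparable to the convolution of three sequences: the noise input, the feedback $u_t$, and the EMA filter. At least one of the three must span a third of the horizon. Formula (4.1) comes from evaluating that sequence at time $N$ and summing the other two.

Two difficulties arise in estimating $u_t$. First, bounding every round of feedback by $\psi$ or $\beta$ loses a factor per round, and so misplaces the threshold. We instead use a matrix $X\asymp H$ that the critical feedback operator fixes exactly. We apply the moment bounds only to *differences* from this operator, so the loss multiplies the margin and does not move its zero.

Second, the spectrum may have arbitrary gaps and clusters. We expand $u_t$ over sequences of feedback rounds, label each round by an eigendirection, and cut each sequence at its slowest label. If the rate of that label lies between $1/t$ and $\omega_t$, both remaining pieces have exponential moments at that rate. This gives the upper bound. The lower bound follows from an identity that marks one round, together with a log-convexity property of the second moment dynamics.

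## 8 Conclusion

We determined the excess risk of SGD with EMA in linear regression across the stability threshold, up to constant factors and constants in the decay rates. The loss in the decay rates disappears in several regimes but cannot be removed in general. Our lower bounds assume well-specified noise and a lower fourth moment bound. A characterization without these assumptions remains open.

---

# Appendix

## A Additional Notations

Let $A=I-\delta H$, $T=N-2$ and $\Lambda=(\psi/\beta)^2$. Define operators on symmetric matrices by

$$\mathcal NY=(\mathcal MY-HYH)/B,\qquad\mathcal V=\delta^2\mathcal N,\qquad\tilde{\mathcal B}Y=AYA,\qquad\mathcal B=\tilde{\mathcal B}+\mathcal V.$$

They preserve the PSD order and are symmetric for $\langle\cdot,\cdot\rangle$. For $Y\succeq0$,

$$\frac\beta B\operatorname{tr}(HY)H\preceq\mathcal NY\preceq\frac\psi B\operatorname{tr}(HY)H.\tag{A.1}$$

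For $t\ge1$, put $\mathcal K_t=\rho^{-t}\mathcal V\tilde{\mathcal B}^{t-1}$ and $k_t=\sum_i\nu_i(1-\mu_i)^{t-1}$. Let $\mathcal U_0$ be the identity and

$$\mathcal U_t=\rho^{-t}\mathcal V\mathcal B^{t-1}=\sum_{j\ge1}\ \sum_{t_1+\dots+t_j=t}\mathcal K_{t_1}\cdots\mathcal K_{t_j}.\tag{A.2}$$

The second equality follows by expanding $(\tilde{\mathcal B}+\mathcal V)^{t-1}$.

Since $\Gamma(z)=g+\sum_i(\nu_i/\mu_i)\min\{1,z/\mu_i\}$, both $\Gamma(z)$ and $z/\Gamma(z)$ are nondecreasing. We use this without further comment.

**Lemma A.1.** The claims about $\delta_c$ and $\rho$ in Section 3.3 hold, and $1\le\Gamma(1)\le\psi/\beta$. There is a matrix $X$ with $(\beta/\psi)H\preceq X\preceq H$ and

$$\Lambda^{-1}gX\preceq X-\sum_{t\ge1}\mathcal K_tX\preceq\Lambda gX.\tag{A.3}$$

The proof is in Appendix D. By (A.1),

$$\Lambda^{-1}k_tX\preceq\mathcal K_tX\preceq\Lambda k_tX.\tag{A.4}$$

Let $\mathcal P$ be a nonnegative combination of products of the $\mathcal K_t$, including the empty product. Define the linear functional $[\mathcal P]=\operatorname{tr}(\mathcal PX)/\operatorname{tr}X$. We can write $\mathcal PX=bX+\mathcal VY$ with $b\ge0$ and $Y\succeq0$. By (A.1), $b'X\preceq\mathcal PX\preceq\Lambda b'X$ for some $b'\ge0$. Consequently, for any two such operators,

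$$\mathcal PX\asymp[\mathcal P]X,\qquad[\mathcal P\mathcal Q]\asymp[\mathcal P][\mathcal Q].\tag{A.5}$$

The constants do not depend on the lengths of the products.

Finally, define

$$u_t=[\mathcal U_t],\qquad U_t=\sum_{s=0}^tu_s,\qquad\phi_t=\sum_{i\ge0}f_i(1-\mu_i)^t,$$

$$h_i(t)=\gamma\sum_{k=0}^t\alpha^{t-k}(1-a_i)^k,\qquad W_t=\rho^{-t}\sum_ia_i^2h_i(t)^2,\qquad p_i=\max\{\alpha,|1-a_i|\}.$$

Note that $1-s_i=p_i^2/\rho$.

## B Proof of Main Results

We use three lemmas, which are proved in Appendix C. Throughout, $\rho\le2$.

**Lemma B.1 (Reduction).** Under Assumption 3.5, $\mathrm{EffectiveVar}\asymp\rho^NB^{-1}(W*u*\phi)_T$. The upper bound also holds under Assumption 3.4.

**Lemma B.2 (Feedback).**

(a) For $0\le s\le t$, we have $u_t\lesssim u_s$ and $U_t\asymp1/\Gamma_{t+1}$.

(b) For $t\ge1$, we have $\displaystyle u_t\lesssim\frac{\sum_i\nu_ie^{-c\mu_it}}{\Gamma_t^2}+\frac{e^{-c\omega_tt}}{t\Gamma_t}$.

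(c) For $t\ge1$, we have $\displaystyle u_t\gtrsim\frac{k_t}{\Gamma_t^2}+\frac{e^{-C\omega_tt}}{t\Gamma_t}$.

**Lemma B.3 (Filter).** For $0\le t\le T$, we have $W_t\lesssim\sum_im_ie^{-s_it/2}$. If $t$ is even or $\delta\lambda_1\le1$, then

$$W_t\gtrsim\sum_i\min\{a_i,\gamma,(t+1)\gamma a_i\}^2(1-s_i)^t.$$

Moreover, $\sum_{t\le T/2}W_t\asymp\sum_{t\le T}W_t\asymp V$.

### B.1 Proof of Theorem 4.1

In each summand of $(W*u*\phi)_T$, one of the three indices is at least $T/3$. When $T=0$, we take it to be the index of $\phi$. We bound that factor by its maximum and sum the other two, using

$$\sum_{t\le T}\phi_t\le F,\qquad\sum_{t\le T}W_t\lesssim V,\qquad U_T\lesssim1/\Gamma_N.$$

For $t\ge T/3$, we have $\phi_t\lesssim\sum_{i\ge0}f_ie^{-\mu_iN/3}$ and $W_t\lesssim\sum_im_ie^{-s_iN/6}$. These give the first two terms of (4.1). For $\max\{1,T/3\}\le t\le T$, we have $t\ge N/5$, $\Gamma_t\ge\Gamma_N$ and $\omega_t\ge\omega_N$. Lemma B.2(b) then gives the last two terms, and Lemma B.1 proves the first claim.

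For the second claim, replace $\mathcal N$ by $\bar{\mathcal N}Y=(\psi/B)\operatorname{tr}(HY)H$. This can only increase the covariances in the recursion (C.2) below. The analysis of that recursion uses only the symmetry of $\mathcal N$ and (A.1), and $\bar{\mathcal N}$ satisfies both with $\beta=\psi$. In this case the eigenvalue $\kappa$ of Appendix D equals $S$, so the threshold and growth factor are $\bar\delta$ and $\bar\rho$. ∎

### B.2 Proof of Theorem 4.2

We have $\sum_{t\le T/4}\phi_t\gtrsim F$ and $\sum_{t\le T/4}u_t\gtrsim1/\Gamma_N$. Both bounds remain true for sums over even $t$, by the monotonicity of $\phi$ and Lemma B.2(a). We restrict the convolution in three ways.

1. Keeping the indices of $W$ and $u$ at most $T/2$ gives $(W*u*\phi)_T\gtrsim\phi_NV/\Gamma_N$.
2. Keeping the indices of $W$ and $\phi$ at most $T/2$ gives $(W*u*\phi)_T\gtrsim u_NFV$.
3. Keep the indices of $u$ and $\phi$ even and at most $T/4$. The index $t$ of $W$ then has the parity of $N$, and $t+1\ge N/2$. Since $1-s_i\ge\alpha^2/\rho\ge1/8$, we have $1-s_i\ge e^{-3s_i}$. Lemma B.3 gives $(W*u*\phi)_T\gtrsim(F/\Gamma_N)\sum_im_ie^{-3s_iN}$.

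If $\mu_i\le1/2$, then $(1-\mu_i)^N\ge e^{-2\mu_iN}$. Together with Lemma B.2(c), the three bounds therefore cover all of $B\rho^{-N}\Phi(\theta)$ for a large constant $\theta$, except the summands with $\mu_i>1/2$ in the first and third terms.

To bound those summands, use $\sum_{i\ge0}f_i\le F$, $\sum_i\nu_i\le\Gamma(1)\le N\Gamma_N$ and $V\le N\sum_im_i$. Their total is at most

$$2N^2e^{-\theta N/2}\,\frac F{\Gamma_N}\sum_im_i.$$

For $\theta\ge8$, this is at most a constant times the third bound, because $s_i\le1$. Lemma B.1 completes the proof. ∎

### B.3 Proof of Proposition 4.4

Let $H=\operatorname{diag}(2,1)$, $\eta_0=(1,1)^\top$ and $x=H^{1/2}\tilde x$. The coordinates of $\tilde x$ are independent and symmetric with unit variance. Their fourth moments $(b_1,b_2)$ are $(3,7)$ in the first problem and $(7/2,6)$ in the second. Since

$$\mathbb E[\tilde x\tilde x^\top Y\tilde x\tilde x^\top]=\operatorname{tr}(Y)I+2Y+\operatorname{diag}((b_i-3)Y_{ii}),$$

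both problems satisfy the assumptions with $\psi=7$ and $\beta=1$.

The operator $\mathcal B$ acts on diagonal entries by the entrywise positive symmetric matrix

$$I-2\delta H+\delta^2HQH,\qquad Q=\begin{pmatrix}b_1&1\\1&b_2\end{pmatrix}.$$

Its spectral radius is below one exactly when $\delta H^{1/2}QH^{1/2}\prec2I$. In both problems $H^{1/2}QH^{1/2}$ has eigenvalues $8$ and $5$, so $\delta_c=1/4$. At $\delta=1/8$, the two matrices are

$$\frac1{64}\begin{pmatrix}44&2\\2&55\end{pmatrix}\quad\text{and}\quad\frac1{64}\begin{pmatrix}46&2\\2&54\end{pmatrix}.$$

Their top eigenvalues satisfy $r_1>55/64>r_2>54/64$. In problem $j$, the covariance in (C.1) satisfies $Z_t\asymp r_j^tH$. Also $h_i(0)=1/2$, $h_i(t)^2=O((49/64)^t)$, and the effective bias is $O((49/64)^N)$. By (C.1), the excess risk is $\Theta(r_j^N)$. ∎

### B.4 Proof of Theorem 4.5

Here $\rho=1$, $a_i\le\mu_i\le2a_i$ and $p_i=1-\bar a_i\ge1/2$. By Lemma B.1, it suffices to prove $(W*u*\phi)_T\asymp(\widetilde W*\phi)_T/\Gamma_N$. We use the notation of Appendix C.2 and Lemma C.1.

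**Step 1: the filter.** We have

$$h_i(t)=\gamma p_i^t\sum_{k=0}^t(1-|a_i-\gamma|/p_i)^k\asymp\gamma p_i^ty_i(t).$$

The quantity $\max\{a_i,\gamma\}y_i(t)$ is at most $1+\gamma y_i(t)$. It is at least $\gamma y_i(t)$, and also at least $\min\{\gamma(t+1),1\}$. Hence $W_t\lesssim\widetilde W_t$ for all $t$, and $W_t\asymp\widetilde W_t$ for $t\ge t_0:=\lfloor1/(4\gamma)\rfloor$. Directly from the definition, $\alpha^{-2t}\widetilde W_t$ is nondecreasing, and $\widetilde W_{t+s}\asymp\widetilde W_t$ for $0\le s\le1/\gamma$.

**Step 2: the margin.** Let $z=4\gamma/\varepsilon$, so that $e^{\varepsilon z}\ge\alpha^{-2}$. An index with $\mu_i\ge1/N$ has $\bar a_i\ge1/(2N)$. Its contribution to $\Gamma(z)$ is at most $(\psi/B)\min\{a_i,z\}\lesssim(\psi N/B)\bar a_i^2$. Every other index contributes equally to $\Gamma(z)$ and $\Gamma_N$, and contributes nothing to $D(z)$.

Thus $zD(z)\le C\Delta$ and $\Gamma(z)\le\Gamma_N+C\Delta$. For small $c_0$, we obtain $zD(z)\le G(z)$ and $\Gamma_N\le\Gamma(z)\le2\Gamma_N$.

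**Step 3: the upper bound.** Since $\widetilde W_{t-s}\le e^{\varepsilon zs}\widetilde W_t$, Lemma C.1(b) gives $u^{(z)}*\widetilde W\lesssim\widetilde W/\Gamma_N$. The remaining part of the kernel satisfies

$$k'_t:=\sum_{\mu_j<z}\nu_j(1-\mu_j)^{t-1}\lesssim\frac\psi B\sum_j\bar a_j^2p_j^{2t}.$$

Write $r_i(t)=p_i^t(1+\gamma y_i(t))$. We claim that

$$p_j^{t-s}r_i(s)\le2\max\{r_i(t),r_j(t)\}\qquad(0\le s\le t).$$

This is clear if $p_j\le p_i$. Otherwise let $d=p_j-p_i>0$. Then $(s+1)(p_i/p_j)^s\le1/d$ and $|a_j-\gamma|\le d+|a_i-\gamma|$, so

$$(p_i/p_j)^sy_i(s)\le\min\{t+1,\,1/d,\,1/|a_i-\gamma|\}\le2y_j(t),$$

which proves the claim. Squaring it and summing over $i,j,s$ gives $(k'*\widetilde W)_t\lesssim\Delta\widetilde W_t$ for $t\le T$.

Cutting each word at its first label with $\mu_j<z$ gives $u\le u^{(z)}+Cu^{(z)}*k'*u$. The finite number $R=\max_{t\le T}(u*\widetilde W)_t/\widetilde W_t$ therefore satisfies $R\le C(1+\Delta R)/\Gamma_N$. For small $c_0$, this yields $R\lesssim1/\Gamma_N$, as required.

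**Step 4: the lower bound.** For $t\ge2t_0$, Steps 1 and 2 and Lemma B.2(a) give

$$(W*u)_t\gtrsim U_{t_0}\widetilde W_t\gtrsim\widetilde W_t/\Gamma(4\gamma)\gtrsim\widetilde W_t/\Gamma_N.$$

If $t_0=0$, we are done. Otherwise $N\ge4$ and $3t_0-1\le T$. Since $\phi$ is nonincreasing, each term $\widetilde W_t\phi_{T-t}$ with $t<2t_0$ is at most a constant times each term with $2t_0\le t<3t_0$. Omitting the terms with $t<2t_0$ thus costs only a constant factor. ∎

### B.5 Proof of Corollary 6.1

Fix $\theta>0$, and allow constants to depend on it. We have $\mu_i\asymp a_i$, $s_i\asymp\min\{a_i,\gamma\}$ and $m_i\asymp s_i^2$. Comparing sums with integrals gives

$$V\asymp\delta^{1/\mathsf a}\gamma^{\tau_1},\qquad\Gamma_N-g\asymp P/B,$$

$$\sum_{i\ge0}f_ie^{-\theta\mu_iN}\asymp\sigma^2+\frac\psi{(N\delta)^{\tau_2}},\qquad\frac FN\asymp\sigma^2+\frac\psi{(N\delta)^{\tau_2}}+\frac{\psi\iota}{N\delta}.$$

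In $\sum_im_ie^{-\theta s_iN}$ and in $\sum_ia_i^2e^{-\theta\mu_iN}$, each summand is $O(N^{-2})$. The indices $i>(N\delta)^{1/\mathsf a}$ contribute $\Theta(N^{-2}(N\delta)^{1/\mathsf a})$, so both sums have this order. The second and third terms in (4.1) therefore have orders $(N\gamma)^{-\tau_1}/N$ and $(\Gamma_N-g)/(N\Gamma_N)$.

If $\omega_N<\infty$, choose $z\in[\omega_N,2\omega_N]$ with $zD(z)\ge G(z)$. Then

$$g\le zD(z)\le\Gamma(z)-g\le2\omega_NN(\Gamma_N-g).$$

It follows that $e^{-\theta\omega_NN}\lesssim(\Gamma_N-g)/\Gamma_N$, so the third term dominates the fourth. Substituting into Theorems 4.1 and 4.2 proves the corollary. ∎

## C Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Write $\eta_{t+1}=A\eta_t+\zeta_t$, where

$$\zeta_t=\frac\delta B\sum_{j=1}^B\big[(H-x_{t+1,j}x_{t+1,j}^\top)\eta_t+\xi_{t+1,j}x_{t+1,j}\big]$$

is a martingale difference. Unrolling the EMA gives $(\bar w_N-\mathbb E\bar w_N)_i=\sum_{t=0}^Th_i(T-t)\zeta_{t,i}$. With $Z_t=\mathbb E[\zeta_t\zeta_t^\top]$, orthogonality yields

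$$\mathrm{EffectiveVar}=\sum_{t=0}^T\sum_i\lambda_ih_i(T-t)^2(Z_t)_{ii}.\tag{C.1}$$

Suppose first that $\mathbb E[\xi\mid x]=0$, or that $\eta_0=0$ and hence $\mathbb E\eta_t=0$. In either case the cross terms vanish, so $Z_t=\mathcal V\,\mathbb E[\eta_t\eta_t^\top]+\delta^2\Sigma/B$. Unrolling $\eta_t$ gives

$$Z_t=Z_t^0+\sum_{s<t}\mathcal V\tilde{\mathcal B}^{t-1-s}Z_s,\qquad Z_t^0=\mathcal V(A^t\eta_0\eta_0^\top A^t)+\frac{\delta^2}B\Sigma.\tag{C.2}$$

By (A.2), $\rho^{-t}Z_t=\sum_{s\le t}\mathcal U_{t-s}(\rho^{-s}Z_s^0)$. By (A.1), $\rho^{-s}Z_s^0\preceq(\delta^2/B)\phi_sH$. Under Assumption 3.5, the reverse inequality holds with the factor $\beta/\psi$. Finally, (A.5) gives $\mathcal U_tH\asymp u_tH$. Substituting into (C.1) proves the lemma in these cases.

Under Assumption 3.4 alone, $\eta_t$ is the sum of a noiseless run started at $\eta_0$ and a noisy run started at $0$. The upper bound applies to each, and the variance of their sum is at most twice the sum of their variances. ∎

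### C.2 Proof of Lemma B.2

Split $\mathcal K_t=\sum_i\mathcal K_{t,i}$, where

$$\mathcal K_{t,i}=\frac{\nu_i(1-\mu_i)^{t-1}}{k_t}\mathcal K_t,$$

and $\mathcal K_{t,i}=0$ if $k_t=0$. Then (A.2) is a sum over *words* $\mathcal K_{t_1,i_1}\cdots\mathcal K_{t_j,i_j}$ with *labels* $i_1,\dots,i_j$. Let $u_t^{(z)}$ be the part of $u_t$ that comes from words whose labels all satisfy $\mu_i\ge z$, with $u_0^{(z)}=1$. Put $\varepsilon=1/(4\Lambda^2)$.

**Lemma C.1.**

(a) For $0<z\le1$, we have $\sum_{t\ge0}u_te^{-zt}\asymp1/\Gamma(z)$.

(b) If $z>0$ and $zD(z)\le G(z)$, then $\sum_{t\ge0}u_t^{(z)}e^{\varepsilon zt}\lesssim1/\Gamma(z)$.

*Proof.* For real $\vartheta$ and $y=e^\vartheta-1>-\mu$,

$$\sum_{t\ge1}(1-\mu)^{t-1}(1-e^{-\vartheta t})=\frac1\mu\cdot\frac y{\mu+y}.\tag{C.3}$$

(a) The sum equals $\sum_{j\ge0}[\mathcal G^j]$, where $\mathcal G=\sum_te^{-zt}\mathcal K_t$. Take $\vartheta=z$ in (C.3), so that $z\le y\le2z$. Together with (A.3) and (A.4), this gives $X-\mathcal GX\asymp\Gamma(z)X$. Hence

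$$(1-C\Gamma(z))_+X\preceq\mathcal GX\preceq(1-c\Gamma(z))X.$$

Iterate, sum the geometric series, and use $\Gamma(z)\le\psi/\beta$.

(b) The sum equals $\sum_{j\ge0}[\mathcal G^j]$, where now $\mathcal G=\sum_t\sum_{\mu_i\ge z}e^{\varepsilon zt}\mathcal K_{t,i}$. Take $\vartheta=-\varepsilon z$, so that $|y|/(\mu_i+y)\le2\varepsilon z/\mu_i$ whenever $\mu_i\ge z$. Then

$$X-\mathcal GX\succeq\big(\Lambda^{-1}G(z)-2\Lambda\varepsilon zD(z)\big)X\succeq\frac{\Gamma(z)}{4\Lambda}X.$$

Here the term $G(z)$ comes from (A.3) and the omitted labels. Summing the geometric series completes the proof. ∎

**Proof of Lemma B.2(a).** For $t\ge1$, put

$$q_t=\frac{\psi\delta^2}{B\rho^t}\langle H,\mathcal B^{t-1}H\rangle>0.$$

By (A.1) and (A.2), $u_t\asymp q_t$. The symmetry of $\mathcal B$ and the Cauchy–Schwarz inequality give

$$q_{j+l+1}^2\le q_{2j+1}\,q_{2l+1}\qquad(j,l\ge0).\tag{C.4}$$

Thus $q$ is log-convex along the odd integers, and the ratios $q_{2j+3}/q_{2j+1}$ are nondecreasing. None of them exceeds one, since Lemma C.1(a) excludes exponential growth. Using (C.4) again for even indices, we get $q_t\le q_s$ whenever $s\le t$ and $s$ is odd.

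Moreover, $\rho^{-1}\mathcal BH\preceq(1+k_1)H$ and $q_1=k_1\le\Gamma(1)\lesssim1$. Hence $q_{s+1}\lesssim q_s$ and $u_1\lesssim u_0$. This proves $u_t\lesssim u_s$ for all $s\le t$, and therefore

$$u_t\lesssim U_t/(t+1).\tag{C.5}$$

For $z=1/(t+1)$, it follows that

$$e^{-1}U_t\le\sum_su_se^{-zs}\le U_t+C(t+1)u_t\lesssim U_t.$$

Lemma C.1(a) now gives the estimate of $U_t$.

**Proof of Lemma B.2(b).** If $\omega_t\le2/t$, the claim follows from (C.5). Otherwise put $z=\omega_t/2$. By the definition of $\omega_t$, Lemma C.1(b) applies at every finite point of $[1/t,z]$. If $z=\infty$, we set $u_s^{(z)}=0$ for $s\ge1$.

Let $t/2\le s\le t$. A word that is not counted in $u_s^{(z)}$ has a label $i$ of minimal rate, and $\mu_i<z$. Cutting the word at an occurrence of this label and applying (A.4) and (A.5) gives

$$u_s\le u_s^{(z)}+C\sum_{\mu_i<z}\nu_i\sum_{j+l<s}u_j^{(\mu_i)}(1-\mu_i)^{s-j-l-1}u_l^{(\mu_i)}.$$

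If $\mu_i<1/t$, the inner sum is at most $U_t^2\lesssim\Gamma_t^{-2}e^{-\mu_it}$. If $\mu_i\ge1/t$, we use $(1-\mu_i)^{s-j-l-1}\le e\cdot e^{-\varepsilon\mu_i(s-j-l)}$. Lemma C.1(b) then bounds the inner sum by

$$Ce^{-\varepsilon\mu_is}\,\Gamma(\mu_i)^{-2}\le Ce^{-\varepsilon\mu_it/2}\,\Gamma_t^{-2}.$$

The same lemma gives $\sum_{s\ge t/2}u_s^{(z)}\lesssim e^{-\varepsilon zt/2}/\Gamma_t$. By part (a), $u_t\lesssim t^{-1}\sum_{t/2\le s\le t}u_s$, and the claim follows.

**Proof of Lemma B.2(c).** Writing $t=t_1+\dots+t_j$ in each product of (A.2) gives the identity

$$t\,\mathcal U_t=\sum_{j+s+l=t,\ s\ge1}s\,\mathcal U_j\mathcal K_s\mathcal U_l.$$

By (A.4) and (A.5),

$$t\,u_t\asymp\sum_{j+s+l=t,\ s\ge1}u_j\,sk_s\,u_l.\tag{C.6}$$

Keeping only $j,l\le t/4$ yields $u_t\gtrsim k_tU_{\lfloor t/4\rfloor}^2\gtrsim k_t/\Gamma_t^2$.

For the second term, we prove that

$$zD(z)\ge G(z)\quad\Longrightarrow\quad u_t\gtrsim\frac z{\Gamma(z)}e^{-Czt}\ \text{ for all }t\ge1.\tag{C.7}$$

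This suffices. Indeed, if $\omega_t<\infty$, there is such a $z$ in $[\omega_t,2\omega_t]$, and it satisfies $z/\Gamma(z)\ge1/(t\Gamma_t)$.

The hypothesis of (C.7) forces $z\le1$ and $zD(z)\ge\Gamma(z)/2$. Summing (C.6) against $e^{-zt}$ and using Lemma C.1(a),

$$\sum_ttu_te^{-zt}\asymp\frac1{\Gamma(z)^2}\sum_i\frac{\nu_ie^z}{(e^z-1+\mu_i)^2}\gtrsim\frac{D(z)}{\Gamma(z)^2}\gtrsim\frac1{z\Gamma(z)}.$$

For any integer $l\ge1$, splitting the left side at $t=l$ bounds it by $Cl/\Gamma(z)+Cu_l/z^2$. Hence there is a constant $\varepsilon_1\in(0,1)$ such that

$$u_l\gtrsim z/\Gamma(z)\qquad\text{for }1\le l\le\varepsilon_1/z.\tag{C.8}$$

*Case 1: $z\le\varepsilon_1/9$.* Choose an odd $l\in[\varepsilon_1/(9z),\varepsilon_1/(3z)]$. By (C.5) and (C.8), $q_l\asymp q_{3l}\asymp z/\Gamma(z)$. For odd $t\ge3l$, log-convexity gives

$$q_t\ge q_{3l}\,(q_{3l}/q_l)^{(t-3l)/(2l)}\gtrsim\frac z{\Gamma(z)}e^{-Czt}.$$

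For any other $t$, use part (a) to compare $u_t$ with its value at the smallest odd integer that is at least $\max\{t,3l\}$.

*Case 2: $z>\varepsilon_1/9$.* Now $k_1\ge z^2D(z)\ge z\Gamma(z)/2\ge z^2/2$. By (A.4),

$$u_t\ge[\mathcal K_1^t]\ge(k_1/\Lambda)^t\ge e^{-Czt}.$$

Since $z/\Gamma(z)\le1/\Gamma(1)\le1$, this proves (C.7). ∎

### C.3 Proof of Lemma B.3

Fix $i$ and omit it from the notation.

**Upper bound.** From $|h(t)|\le\gamma(t+1)p^t$, we obtain

$$\rho^{-t}a^2h(t)^2\le(\gamma a)^2(t+1)^2e^{-st}\lesssim(n\gamma a)^2e^{-st/2}.$$

If $a\le1$, then also

$$h(t)\le\gamma p^{t/2}\sum_{k=0}^t\alpha^{(t-k)/2}(1-a)^{k/2}\le\frac{2\gamma p^{t/2}}{\max\{a,\gamma\}}.$$

If $a>1$, the sum defining $h$ alternates with monotone absolute values, so $|h(t)|\le\gamma p^t$. In this case $a<1+\sqrt2$, because $\rho\le2$. In both cases, $\rho^{-t}a^2h(t)^2\lesssim\min\{a,\gamma\}^2e^{-st/2}$. This proves the upper bound, and summation gives $\sum_{t\le T}W_t\lesssim V$.

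**Lower bound.** We have $|h(t)|=\gamma p^t\sum_{k=0}^tb^k$, where $|b|=\min\{\alpha,|1-a|\}/p$ and $b$ has the sign of $1-a$. If $a\le1$, then $b\ge1-\max\{a,\gamma\}$, and the sum is at least $\frac12\min\{t+1,1/\max\{a,\gamma\}\}$. If $a>1$ and $t$ is even, the sum equals $(1+|b|^{t+1})/(1+|b|)\ge1/2$. This proves the pointwise lower bound.

Finally, consider even $t\le\min\{T/2,1/(2s)\}$. For these $t$, we have $(1-s)^t\ge1/2$ and $t+1\le n$. The contribution of direction $i$ to $W_t$ is thus at least a constant times $m(t+1)^2/n^2$. Since $\min\{T/2,1/(2s)\}+1\ge n/2$, these contributions sum to at least a constant times $mn$. ∎

## D Properties of the Feedback Operator

We prove Lemma A.1.

**Step 1: a positive eigenvector.** Let $r\ge1$ satisfy $r>(1-a_1)^2$. Then $r>(1-a_i)^2$ for every $i$. Define

$$\mathcal G_{\delta,r}=\sum_{t\ge1}r^{-t}\mathcal V\tilde{\mathcal B}^{t-1},\qquad\ell(Y)=\frac{\psi\delta^2}B\sum_i\frac{\lambda_iY_{ii}}{r-(1-a_i)^2}.$$

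For $Y\succeq0$, (A.1) gives $(\beta/\psi)\ell(Y)H\preceq\mathcal G_{\delta,r}Y\preceq\ell(Y)H$. The coefficients of $\ell$ are bounded, so $\ell$ and $\mathcal G_{\delta,r}$ are continuous in trace norm.

The set $\mathcal C=\{Y:(\beta/\psi)H\preceq Y\preceq H\}$ is closed and convex. It is compact in trace norm, because $\operatorname{tr}H<\infty$ makes finite-dimensional truncations converge uniformly on it. The map $Y\mapsto\mathcal G_{\delta,r}Y/\ell(Y)$ sends $\mathcal C$ continuously into itself.

Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. It provides $X_{\delta,r}\in\mathcal C$ with

$$\mathcal G_{\delta,r}X_{\delta,r}=\kappa(\delta,r)X_{\delta,r},\qquad(\beta/\psi)S(\delta,r)\le\kappa(\delta,r)\le S(\delta,r).\tag{D.1}$$

All elements of $\mathcal C$ are comparable, so $\kappa(\delta,r)=\lim_j(\operatorname{tr}\mathcal G_{\delta,r}^jY)^{1/j}$ for every $Y\in\mathcal C$.

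**Step 2: changing the parameters.** Let $(\mathcal G',S',\kappa')$ arise from $(\mathcal G,S,\kappa)$ either by decreasing $r$, or by increasing $\delta$ within $(0,2/\lambda_1)$ at $r=1$. For $Y\in\mathcal C$, we claim that $(\mathcal G'-\mathcal G)Y=\mathcal NY'$ with $Y'\succeq0$.

For a change of $r$, this is immediate. For a change of $\delta$, the $(i,j)$ entry of $\delta^2\sum_{t\ge0}A^tYA^t$ is

$$\frac{\delta Y_{ij}}{\lambda_i+\lambda_j-\delta\lambda_i\lambda_j}=\sum_{l\ge0}\delta^{l+1}\int_0^\infty\frac{s^l}{l!}\big(H^le^{-sH}Ye^{-sH}H^l\big)_{ij}\,ds.$$

The series converges because $\delta\lambda_i\lambda_j/(\lambda_i+\lambda_j)\le\delta\lambda_1/2<1$. Its coefficients are PSD matrices, which proves the claim.

The number $(\psi/B)\operatorname{tr}(HY')$ is a nonnegative combination of the $Y_{ii}$, and it equals $S'-S$ when $Y=H$. By (A.1),

$$\Lambda^{-1}(S'-S)Y\preceq(\mathcal G'-\mathcal G)Y\preceq\Lambda(S'-S)Y\qquad(Y\in\mathcal C).\tag{D.2}$$

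Applying this to an eigenvector of $\mathcal G$ and iterating gives $\Lambda^{-1}(S'-S)\le\kappa'-\kappa\le\Lambda(S'-S)$.

Therefore $\kappa(\delta,1)$ increases strictly and continuously from $0$ to $\infty$ on $(0,2/\lambda_1)$. For fixed $\delta$, $\kappa(\delta,r)$ decreases strictly and continuously to $0$ as $r\to\infty$. If $\delta\ge2/\lambda_1$, it tends to $\infty$ as $r\downarrow(1-a_1)^2$.

**Step 3: identifying $\delta_c$ and $\rho$.** The run in Section 3.3 has $v_t=(\delta^2/B)\sum_{s<t}\langle H,\mathcal B^sH\rangle$. The expansion in (A.2) gives

$$\sum_{s\ge0}r^{-s-1}\mathcal V\mathcal B^sH=\sum_{j\ge1}\mathcal G_{\delta,r}^jH.$$

By (A.1), the series $\sum_sr^{-s}\langle H,\mathcal B^sH\rangle$ thus converges exactly when $\kappa(\delta,r)<1$. It diverges when $r\le(1-a_1)^2$, since $\mathcal B^sH\succeq\tilde{\mathcal B}^sH$.

Hence $\delta_c$ is the unique solution of $\kappa(\delta,1)=1$. For $\delta\le\delta_c$, we have $\rho=1$. For $\delta>\delta_c$, $\rho$ is the unique solution of $\kappa(\delta,r)=1$, and it exceeds both $1$ and $(1-a_1)^2$.

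If $\delta\le\delta_c$, take $X=X_{\delta_c,1}$. Then (D.2) gives (A.3), and $\Gamma(1)=S(\delta_c,1)$. If $\delta>\delta_c$, take $X=X_{\delta,\rho}$. Then (A.3) holds with $g=0$, and $\Gamma(1)=S(\delta,\rho)$. In both cases, (D.1) with $\kappa=1$ gives $1\le\Gamma(1)\le\psi/\beta$. ∎
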